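# ON THE CONVERGENCE OF ENTIRE HOMOTOPY CONTINUATION TRAJECTORIES FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized homotopy trajectory of Zhao and Li is known to converge under assumptions such as monotonicity, or the $P_*$ property together with a least element solution. For the complementarity problem with mapping $f+q$ on $R^n$, $n\ge2$, we prove convergence without monotonicity or a least element for all $q$ outside a small exceptional set, and we determine how small this set can be made. If $f$ is a continuous $P_0$-function, then for Lebesgue almost every $q$ the entire trajectory converges if and only if the problem is solvable. If $f$ is a continuous $P_*$-function and the barrier parameter is of smaller order than the regularization parameter, the same holds outside a set of zero $(n-1)$-dimensional Hausdorff measure. These exceptional sets can have Hausdorff dimension $n$ and $n-1$, respectively. We then introduce a homotopy with an exponential regularization term. If $f$ is continuous and $P_*$ on bounded sets, the new trajectory is bounded exactly when the problem is solvable. For solvable problems with $q$ outside a set of Hausdorff dimension at most $n-2$, it converges to the lexicographic minimax solution. No separable homotopy chosen independently of the problem attains a smaller dimension for all $P_*$-functions.

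*Key words.* Complementarity problems, homotopy continuation trajectories, $P_0$-functions, $P_*$-functions, Hausdorff dimension.

## 1. Introduction.

We write $R^n_+$ and $R^n_{++}$ for the nonnegative and positive orthants of $R^n$, where $n\ge2$, and $e$ for the vector of ones. For $x,y\in R^n$, $x\circ y$ is the componentwise product, $X=\mathrm{diag}(x)$, and $x_{-i}$ is $x$ with its $i$th component deleted. The operations $[x]_+$, $\min\{x,y\}$ and $\exp(x)$ act componentwise. The symbol $\mathcal H^d$ denotes $d$-dimensional Hausdorff measure, and "dimension" means Hausdorff dimension.

Let $f:R^n\to R^n$ be continuous and let $q\in R^n$. The complementarity problem $\mathrm{CP}(f+q)$ asks for a vector $x$ with
$$x\ge0,\qquad f(x)+q\ge0,\qquad x^T(f(x)+q)=0.$$
Its solution set is denoted by $S(q)$, and we put
$$M=\{q\in R^n: S(q)\text{ has more than one point}\}.$$

The interior-point trajectories of Kojima, Megiddo, and Noma (1991) were constructed under a strict feasibility assumption. To dispense with it, Zhao and Li (2001a) added a Tikhonov term and considered the system
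$$Xy=\theta a,\qquad y=(1-\theta)\bigl(f(x)+q+\phi(\theta)x\bigr)+\theta b,\qquad (x,y)>0. \tag{1}$$
Here $\theta\in(0,1)$, $(a,b)\in R^n_{++}\times R^n$, and $\phi$ is continuous and strictly increasing with $\phi(0)=0$. Their main results are as follows.

- If $f$ is a $P_0$-function, (1) defines a unique continuous trajectory. It is bounded as $\theta\to0$ if $S(q)$ is nonempty and bounded, or if a certain properness condition holds (their Theorems 4.2 and 4.3).
- If $f$ is a $P_*$-function and $\theta/\phi(\theta)\to0$, the trajectory is bounded whenever $S(q)\neq\varnothing$. The entire trajectory converges if, in addition, $S(q)$ has a least element or $f$ is monotone (their Theorems 5.1 and 5.2).

A non-interior-point counterpart and a path-following algorithm were developed in Zhao and Li (2001b, 2006). For polynomial or semialgebraic mappings, convergence of bounded trajectories can be obtained by algebraic arguments (Sznajder and Gowda 1998, Gowda and Tawhid 1999). To our knowledge, no convergence result is available for a general $P_*$ problem whose solution set has no least element.

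This leads to the following question: *For which problems does the entire trajectory converge, and can a different homotopy enlarge this class?* We answer it by measuring the set of vectors $q$ for which convergence fails. Besides (1), we study the new system
$$Xy=\theta a,\qquad y=(1-\theta)(f(x)+q)+\theta\bigl(b+\exp(m(\theta)x)\bigr),\qquad (x,y)>0, \tag{2}$$
where $m$ is a continuous positive function on $(0,1)$ such that
$$m(\theta)\to\infty,\qquad m(\theta)/\log(1/\theta)\to0\qquad\text{as }\theta\to0. \tag{3}$$
One may take $m(\theta)=\sqrt{\log(1/\theta)}$. The results are the following.

(f$_1$) If $f$ is a continuous $P_0$-function, then for Lebesgue almost every $q$ the trajectory of (1) converges if and only if $S(q)\ne\varnothing$. No properness condition is needed (Theorem 4.1).

(f$_2$) If $f$ is a continuous $P_*$-function and $\theta/\phi(\theta)\to0$, the same is true outside an $\mathcal H^{n-1}$-null set, and the limit does not depend on $a$, $b$ or $\phi$ (Theorem 4.2). The set $M$ lies on countably many hypersurfaces and may have positive $\mathcal H^{n-1}$ measure. Unlike (f$_1$), this result therefore covers problems with many solutions.

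(f$_3$) If $f$ is continuous and $P_*$ on bounded sets, the trajectory of (2) is bounded as $\theta\to0$ if and only if $S(q)\ne\varnothing$. For solvable problems with $q$ outside a set of dimension at most $n-2$, it converges to the lexicographic minimax solution (Theorem 5.1).

(f$_4$) The exceptional sets in (f$_1$) and (f$_2$) can have dimension $n$ and $n-1$, and the condition on $\phi$ in (f$_2$) cannot be dropped (Examples 6.1–6.3). Every separable homotopy fails to converge on an $(n-2)$-dimensional subspace of solvable problems for some Lipschitz $P_*$-function (Theorem 6.1). Thus an exceptional set is unavoidable in this class of homotopies, and (2) attains the smallest possible dimension.

Several ideas below have earlier sources. Zarantonello (1973) proved that monotone operators on $R^n$ are single-valued almost everywhere. Zajíček (1978) covered their points of multiplicity by Lipschitz hypersurfaces; see also Alberti and Ambrosio (1999). The first step of Lemma 4.2 adapts that covering argument. For smooth $f$, (f$_1$) can be deduced from Sard's theorem and the uniqueness of isolated solutions of $P_0$ problems (Facchinei 1998, Gowda and Sznajder 1999); the point here is that continuity suffices.

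The selection of lexicographic minimax points by steep penalties is known in optimization from the Pólya algorithm (Descloux 1963) and from exponential penalties (Cominetti and San Martín 1994, Alvarez 2000). Abernethy, Schapire, and Syed (2024) obtained it for minimizers of the exponential loss over sets with a stability property. Ill-behaved central paths in convex programming were constructed by Gilbert, Gonzaga, and Karas (2005) and by Bolte and Pauwels (2022). The second case in the proof of Theorem 6.1 uses a zigzag of the same kind.

Section 2 contains definitions and a basic inequality. In §3 we place (1) and (2) in a common framework and prove that their trajectories exist. Sections 4 and 5 treat the limiting behavior of (1) and (2), respectively. Examples and the optimality theorem appear in §6, and §7 concludes.

## 2. Preliminaries.

For $\tau\ge0$ and $v\in R^n$, let
$$W_\tau(v)=e^Tv+\tau e^T[v]_+=\max\{w^Tv: w\in[1,1+\tau]^n\}.$$
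This function is continuous, positively homogeneous, subadditive, and nondecreasing in each component. Moreover,
$$W_\tau(v)\ge-c\ \text{ and }\ v_i\le0\quad\Longrightarrow\quad |v_i|\le c+(1+\tau)\sum_{l\ne i}[v_l]_+. \tag{4}$$

**DEFINITION 2.1.** (a) $f$ is a $P_0$-function if for all $x\ne x'$ there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$.

(b) $f$ is $P_*(\tau)$ on a set $D$ if $W_\tau\bigl((x-x')\circ(f(x)-f(x'))\bigr)\ge0$ for all $x,x'\in D$. It is a $P_*$-function if this holds on $R^n$ for some $\tau$. It is *locally* $P_*$ if this holds on each bounded set, with $\tau$ depending on the set.

The monotone functions are the $P_*(0)$-functions, and every locally $P_*$ function is a $P_0$-function. The mapping $(x_2,-\arctan x_1)$ is locally $P_*$ but is not a $P_*$-function.

**DEFINITION 2.2.** Let $u^\downarrow$ be the nonincreasing rearrangement of the components of $u$. A point $x^*\in S(q)$ is the *lexicographic minimax solution* if $(x^*)^\downarrow$ is lexicographically strictly smaller than $u^\downarrow$ for every other $u\in S(q)$.

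There is at most one such point. The $P_*$ property enters our estimates through the next lemma.

**LEMMA 2.1.** *Let $f$ be $P_*(\tau)$ on a set containing $x,x'\ge0$. Suppose that $y=f(x)+p\ge0$ and $y'=f(x')+p'\ge0$. Then*
$$W_\tau\bigl((x-x')\circ(p'-p)\bigr)\ge-(1+\tau)\bigl(x^Ty+(x')^Ty'\bigr). \tag{5}$$

PROOF. Since $(x-x')\circ(y-y')\le x\circ y+x'\circ y'$, we have
$$(x-x')\circ(f(x)-f(x'))\le (x-x')\circ(p'-p)+x\circ y+x'\circ y'.$$
Apply $W_\tau$ and use its monotonicity and subadditivity. $\square$

A point $x$ of a compact box $B$ solves the *variational inequality* for a continuous mapping $F$ on $B$ if $(x_i-z_i)F_i(x)\le0$ for all $i$ and all $z\in B$. Such a point exists by Brouwer's theorem. We also use Rademacher's theorem, Lebesgue's density theorem, Kirszbraun's extension theorem, and the inequality $\dim(A\times R^k)\ge\dim A+k$; see Federer (1969) and Mattila (1995).

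## 3. Separable homotopies and existence of the trajectories.

**DEFINITION 3.1.** A *separable homotopy* is a family of continuous functions $g_i:(0,\infty)\times(0,1)\to R$, $i=1,\dots,n$, with two properties:

- for each $\theta$, $g_i(\cdot,\theta)$ is an increasing bijection of $(0,\infty)$ onto $R$;
- for each $s>0$, $g_i(s,\theta)\to0$ as $\theta\to0$.

Its trajectory for $\mathrm{CP}(f+q)$ is defined by
$$f_i(x)+q_i+g_i(x_i,\theta)=0,\qquad x_i>0,\qquad i=1,\dots,n. \tag{6}$$

Throughout the paper, $t=\theta/(1-\theta)$. Eliminating $y$ turns both (1) and (2) into
$$f(x)+q+h(x,\theta)=tX^{-1}a,\qquad x>0, \tag{7}$$
where
$$h(x,\theta)=\phi(\theta)x+tb\ \text{ for (1)},\qquad h(x,\theta)=t\bigl(b+\exp(m(\theta)x)\bigr)\ \text{ for (2)}.$$
Both are separable homotopies with $g=h-tX^{-1}a$; for (2) this uses (3). In both systems $y(\theta)\to f(x^*)+q$ whenever $x(\theta)\to x^*$, so we only discuss $x(\theta)$.

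For (1), the next result is contained in Zhao and Li (2001a). The compactness argument is the usual one for $P_0$-functions (Facchinei and Kanzow 1999, Gowda and Tawhid 1999).

**THEOREM 3.1.** *Let $f$ be a continuous $P_0$-function and $g$ a separable homotopy. For every $q$, the system (6) has a unique solution $x(\theta)$, which is continuous on $(0,1)$. Every accumulation point of $x(\theta)$ as $\theta\to0$ belongs to $S(q)$. In particular, $\|x(\theta)\|\to\infty$ if $S(q)=\varnothing$.*

PROOF. Two distinct solutions would satisfy $(x_i-x_i')(f_i(x)-f_i(x'))<0$ whenever $x_i\ne x_i'$. Hence there is at most one.

Let $\theta_k\to\theta\in(0,1)$, and suppose that the points $x^k>0$ satisfy
$$(x_i^k-1)\bigl(f_i(x^k)+q_i+g_i(x_i^k,\theta_k)\bigr)\le0\qquad\text{for all }i. \tag{8}$$
We claim that $\{x^k\}$ lies in a compact subset of $R^n_{++}$. Otherwise a subsequence converges in $[0,\infty]^n$, and the set $J$ of indices with limit $0$ or $\infty$ is nonempty. Replace the components of $x^k$ in $J$ by $1$ to obtain a bounded sequence $\{z^k\}$. Along a further subsequence, the $P_0$ property gives an index $i\in J$ with $(x_i^k-1)(f_i(x^k)-f_i(z^k))\ge0$. By (8),
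$$(x_i^k-1)\bigl(f_i(z^k)+q_i+g_i(x_i^k,\theta_k)\bigr)\le0.$$
This is impossible, since $g_i(x_i^k,\theta_k)\to\pm\infty$ with the sign of $x_i^k-1$. The claim follows.

For fixed $\theta$, solutions of the variational inequality for $f+q+g(\cdot,\theta)$ on $[1/k,k]^n$ satisfy (8). For large $k$ they are therefore interior to the box, and so they solve (6). Solutions of (6) also satisfy (8), so the claim and uniqueness give continuity.

Finally, let $\theta_k\to0$ and $x(\theta_k)\to x^*$. If $x_i^*>0$, monotonicity of $g_i(\cdot,\theta_k)$ gives $g_i(x_i(\theta_k),\theta_k)\to0$. If $x_i^*=0$, then eventually $g_i(x_i(\theta_k),\theta_k)\le g_i(1,\theta_k)\to0$. Thus $x^*\in S(q)$. $\square$

## 4. Limiting behavior of the Zhao–Li trajectory.

We begin with $P_0$-functions.

**THEOREM 4.1.** *Let $f$ be a continuous $P_0$-function. Then $M$ has Lebesgue measure zero. For every $q\notin M$ and all $a$, $b$ and $\phi$, the entire trajectory of (1) converges as $\theta\to0$ if and only if $S(q)\ne\varnothing$.*

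The proof uses the following lemma, which holds for $n=1$ as well.

**LEMMA 4.1.** *If $f$ is a continuous $P_0$-function and $q\in M$, then some point of $S(q)$ has a positive rational component.*

PROOF. Take $u,u'\in S(q)$ with, say, $u_1<u_1'$. Choose rationals $r_j>u_j$ with $r_1<u_1'$, and a number $R$ larger than all $r_j$ and $u_j'$. For $\varepsilon>0$ and $\lambda\in[0,1]$, consider the variational inequality on $[0,R]^n$ for
$$f(x)+q+\varepsilon\bigl(x-(1-\lambda)u-\lambda u'\bigr).$$
Its solution is unique by the $P_0$ property, and hence continuous in $\lambda$ by compactness. It equals $u$ at $\lambda=0$ and $u'$ at $\lambda=1$. For some $\lambda$ it therefore satisfies $\max_j(x_j-r_j)=0$. At this point the upper bounds are inactive, so it solves the complementarity problem for the displayed mapping. Letting $\varepsilon\to0$ along a subsequence gives a point of $S(q)$ with $\max_j(x_j-r_j)=0$. $\square$

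PROOF OF THEOREM 4.1. We show that $M$ is null by induction on $n\ge1$. By Lemma 4.1, $M$ is covered by the countably many sets
$$Z_{j,r}=\{q: x_j=r\text{ for some }x\in S(q)\},\qquad r>0\text{ rational}.$$
Each is a countable union of closed sets, and for $n=1$ it is a single point.

Let $n>1$, $x\in S(q)$ and $x_j=r$. Then $q_j=-f_j(x)$. Also, $x_{-j}$ solves the $(n-1)$-dimensional problem with constant term $q_{-j}$ and the $P_0$-function obtained from $f_{-j}$ by fixing $x_j=r$. By the induction hypothesis, for almost every $q_{-j}$ this determines $x_{-j}$, and hence $q_j$. Fubini's theorem shows that $Z_{j,r}$ is null.

If $q\notin M$ and $S(q)\ne\varnothing$, then $S(q)$ is a single point. By Theorem 4.3 of Zhao and Li (2001a), the trajectory of a continuous $P_0$ problem with a nonempty bounded solution set is bounded as $\theta\to0$. Theorem 3.1 now gives both directions. $\square$

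For $P_*$-functions we can prove convergence on most of $M$ itself.

**THEOREM 4.2.** *Let $f$ be a continuous $P_*$-function. There is a set $E_1\subseteq M$, depending only on $f$, with $\mathcal H^{n-1}(E_1)=0$ and the following properties.*

(a) *If $q\notin E_1$, $S(q)\ne\varnothing$ and $\theta/\phi(\theta)\to0$, then the entire trajectory of (1) converges to a solution $x^*$ that does not depend on $a$, $b$ or $\phi$.*

(b) *If $q\in M\setminus E_1$, there is a unit vector $\nu$ such that $x^*$ is the unique minimizer of $|\nu^Tx|$ over $S(q)$.*

The vector $\nu$ is a normal to a hypersurface through $q$, supplied by the next lemma.

**LEMMA 4.2.** *Let $f$ be continuous and $P_*(\tau)$ on $R^n$. Then $M$ is covered by countably many graphs of Lipschitz functions of $n-1$ variables. Moreover, there is an $\mathcal H^{n-1}$-null set $E_1\subseteq M$ such that each $q\in M\setminus E_1$ has a unit vector $\nu$ with the following property. For all $u\in S(q)$, $v\perp\nu$ and $\varepsilon>0$, there are points $q^s$ and $u^s\in S(q^s)$, $s>0$, such that*
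$$\|u^s-u\|\le\varepsilon,\qquad (q^s-q)/s\to v\quad\text{as }s\to0.$$

PROOF. Fix an index $i$, rationals $\alpha<\beta$ and a positive integer $R$. Let $A$ be the closed set of all $q$ such that $S(q)\cap[0,R]^n$ contains a point with $i$th component at most $\alpha$ and a point with $i$th component at least $\beta$. These countably many sets cover $M$ and are contained in it.

Let $q,q'\in A$ with $q_i'\ge q_i$. Choose $u\in S(q)$ and $u'\in S(q')$ in $[0,R]^n$ with $u_i\le\alpha$ and $u_i'\ge\beta$. By (5), $W_\tau((u-u')\circ(q'-q))\ge0$, so (4) gives
$$(\beta-\alpha)|q_i'-q_i|\le(1+\tau)R\sum_{l\ne i}|q_l'-q_l|.$$
Thus $A=\{q: q_{-i}\in D,\ q_i=\psi(q_{-i})\}$ for a closed set $D\subseteq R^{n-1}$ and a Lipschitz function $\psi$, which we extend to $R^{n-1}$.

For each closed ball $U\subset R^n$ with rational center and radius, the set
$$D_U=\{q_{-i}: q\in A,\ S(q)\cap U\ne\varnothing\}$$
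is closed. Outside a null set $N\subset R^{n-1}$, the function $\psi$ is differentiable at $z$, and $z$ is a density point of every $D_U$ that contains it. The part of $A$ lying over $N$ is $\mathcal H^{n-1}$-null. Let $E_1$ be the union of these parts over all the sets $A$.

Given $q\in M\setminus E_1$, choose a set $A$ containing it. Put $z=q_{-i}$, and let $\nu$ be a unit normal to the graph of $\psi$ at $q$. Given $u$, $v$ and $\varepsilon$, choose a ball $U\ni u$ of diameter at most $\varepsilon$. Since $z$ is a density point of $D_U$, there are points $z^s\in D_U$ with $z^s=z+sv_{-i}+o(s)$. The point $q^s\in A$ over $z^s$ satisfies $q^s=q+sv+o(s)$, and $S(q^s)$ meets $U$. $\square$

PROOF OF THEOREM 4.2. Let $E_1$ be as in Lemma 4.2, and write $x=x(\theta)$ and $\phi=\phi(\theta)$. For $u'\in S(q')$, (5) and (7) give
$$W_\tau\bigl((x-u')\circ(q'-q-\phi x-tb)\bigr)\ge-(1+\tau)\,t\,e^Ta. \tag{9}$$
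Take $q'=q$ and divide by $\phi$, noting that $t/\phi\to0$. The components $(u_i'-x_i)(x_i+tb_i/\phi)$ are bounded above and tend to $-\infty$ if $x_i\to\infty$. Hence the trajectory is bounded as $\theta\to0$. By Theorem 3.1, this settles the case $q\notin M$.

Now let $q\in M\setminus E_1$, with $\nu$ as in Lemma 4.2. Let $u,u'\in S(q)$ be distinct and put $d=u'-u$. By (5),
$$W_\tau\bigl((u'-u^s)\circ(q^s-q)\bigr)\ge0.$$
Divide by $s$, let $s\to0$, and then let $\varepsilon\to0$. This gives $W_\tau(d\circ v)\ge0$ for all $v\perp\nu$.

The function $v\mapsto W_\tau(d\circ v)$ is the support function of the compact convex set $\{w\circ d: w\in[1,1+\tau]^n\}$. By the separation theorem, this set meets the line spanned by $\nu$. So $w\circ d=\lambda\nu$ for some $w>0$ and $\lambda\neq0$, and $d_i\nu_i=\lambda\nu_i^2/w_i$. Consequently,
$$\nu^Td\ne0,\quad\text{and the nonzero components of }d\circ\nu\text{ all have the same sign.} \tag{10}$$

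Let $x^*\in S(q)$ be an accumulation point of the trajectory, and let $u\in S(q)$ with $u\ne x^*$. Apply (9) with $q'=q^s$, $u'=u^s$ and $s=\phi(\theta)$. Divide by $s$, pass to the limit along a sequence with $x(\theta)\to x^*$, and let $\varepsilon\to0$. We obtain
$$W_\tau\bigl((x^*-u)\circ(v-x^*)\bigr)\ge0\qquad\text{for all }v\perp\nu.$$
For $v=x^*-(\nu^Tx^*)\nu$, this reads $W_\tau\bigl((\nu^Tx^*)(u-x^*)\circ\nu\bigr)\ge0$. By (10), the components of the argument cannot have opposite signs, so all are nonnegative. Summing them gives $(\nu^Tx^*)\,\nu^T(u-x^*)\ge0$. Using (10) again,
$$(\nu^Tu)^2\ge(\nu^Tx^*)^2+\bigl(\nu^T(u-x^*)\bigr)^2>(\nu^Tx^*)^2.$$
Thus every accumulation point is the unique minimizer of $|\nu^Tx|$ over $S(q)$. This proves (a) and (b). $\square$

A one-parameter family of problems may be unable to avoid $M$. It does, however, typically avoid $E_1$.

**COROLLARY 4.1.** *Let $f$ be a continuous $P_*$-function, let $\theta/\phi(\theta)\to0$, and let $d\ne0$. For almost every $q^0$, the trajectory of (1) converges for every solvable member of the family $\mathrm{CP}(f+q^0+\lambda d)$, $\lambda\in R$.*

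PROOF. The orthogonal projection of $E_1$ onto $d^\perp$ has $(n-1)$-dimensional measure zero. $\square$

## 5. Limiting behavior of the new trajectory.

The exponential term in (2) lowers the bound on the dimension of the exceptional set by one. It also removes the need for a global constant $\tau$.

**THEOREM 5.1.** *Let $f$ be continuous and locally $P_*$, and let $x(\theta)$ be the trajectory of (2), with $m$ satisfying (3).*

(a) *For every $q$, the trajectory is bounded as $\theta\to0$ if and only if $S(q)\ne\varnothing$. In that case $\limsup_{\theta\to0}\|x(\theta)\|_\infty\le\|u\|_\infty$ for all $u\in S(q)$.*

(b) *There is a set $E_2$ of dimension at most $n-2$, depending only on $f$, with the following property. If $q\notin E_2$ and $S(q)\ne\varnothing$, then the lexicographic minimax solution exists, and the entire trajectory converges to it for all $a$, $b$ and $m$.*

We will show that if (b) fails, then two solutions agree in some component while a very accurate approximate solution differs noticeably in that component. The next lemma shows that this happens for few $q$.

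Call $x\ge0$ an *$s$-solution* for $q$ if there is a vector $p$ with
$$\|p-q\|_\infty\le s,\qquad f(x)+p\ge0,\qquad x^T(f(x)+p)\le s.$$
Every point of $S(q)$ is an $s$-solution. Fix a positive integer $R$ and distinct indices $i,j$. For $0<s\le\eta\le1$, let $B_{R,i,j}(s,\eta)$ be the set of $q\in[-R,R]^n$ for which $[0,R]^n$ contains points $u,u'\in S(q)$ and an $s$-solution $x$ such that
$$|u_i-u_i'|\ge1/R,\qquad u_j=u_j',\qquad |x_j-u_j|\ge\eta. \tag{11}$$

**LEMMA 5.1.** *Let $f$ be $P_*(\tau)$ on $[0,R]^n$. Then $B_{R,i,j}(s,\eta)$ can be covered by at most $C\eta^{-3n}s^{2-n}$ sets of diameter at most $Cs/\eta$, where $C$ depends only on $n$, $R$ and $\tau$.*

PROOF. The letter $C$ denotes various constants of this kind. If $z,\tilde z\in[0,R]^n$ are $s$-solutions for $q$ and $\tilde q$, then (5) and subadditivity give
$$W_\tau\bigl((z-\tilde z)\circ(\tilde q-q)\bigr)\ge-2(1+\tau)(1+nR)s. \tag{12}$$

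Let $\gamma=1/(8(1+\tau)^2R^2)$, and choose a triple $(u,u',x)$ satisfying (11) for each $q$ in the set. Partition $[0,R]^{3n}$ into at most $C\eta^{-3n}$ cubes of side at most $\gamma\eta$. Partition $[-R,R]^{n-2}$ into at most $Cs^{2-n}$ cubes of side at most $s$. Put $q$ and $\tilde q$ in the same class if their triples lie in the same cube and their components other than $i,j$ lie in the same cube. It remains to bound $\Delta=\tilde q-q$ within a class. We already know that $|\Delta_l|\le s$ for $l\ne i,j$.

The $i$th components of $u-\tilde u'$ and $u'-\tilde u$ have opposite signs and modulus at least $1/(2R)$. Their $j$th components have modulus at most $\gamma\eta$. Apply (12) and (4) to one of these vectors whose $i$th component has a nonpositive product with $\Delta_i$. This gives
$$\frac{|\Delta_i|}{2R}\le(1+\tau)\gamma\eta|\Delta_j|+Cs. \tag{13}$$
Likewise, the $j$th components of $x-\tilde u$ and $u-\tilde x$ have opposite signs and modulus at least $\eta/2$. The same argument, followed by (13), gives
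$$\frac\eta2|\Delta_j|\le(1+\tau)R|\Delta_i|+Cs\le\frac\eta4|\Delta_j|+Cs.$$
Hence $|\Delta_j|\le Cs/\eta$, and (13) yields $|\Delta_i|\le Cs$. $\square$

PROOF OF THEOREM 5.1. (a) By Theorem 3.1, it suffices to treat the case $S(q)\ne\varnothing$. Let $u\in S(q)$ and $R>\|u\|_\infty$, and let $f$ be $P_*(\tau)$ on $[0,R]^n$.

The mapping $x\mapsto f(\min\{x,Re\})$ is again a continuous $P_0$-function. Let $\tilde x$ be the point of its trajectory (2) at $\theta$. Put $z=\min\{\tilde x,Re\}$ and $m=m(\theta)$. By (7), the vector $y=f(z)+q+h(\tilde x,\theta)$ is positive, and $z^Ty\le\tilde x^Ty=te^Ta$. Apply (5) to $z$ and $u$, divide by $t$, and absorb the bounded term $(u-z)\circ b$. This gives
$$W_\tau\bigl((u-z)\circ\exp(m\tilde x)\bigr)\ge-C, \tag{14}$$
with $C$ independent of $\theta$.

A component of the argument is positive only if $\tilde x_l=z_l<u_l$. If $\tilde x_i\ge R$ for some $i$, then (4) implies
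$$(R-\|u\|_\infty)\exp(mR)\le C+(1+\tau)nR\exp(m\|u\|_\infty),$$
which is false for large $m$. For small $\theta$ we therefore have $\tilde x=z<Re$, and uniqueness gives $\tilde x=x(\theta)$. Since $R>\|u\|_\infty$ was arbitrary, (a) follows.

(b) Define
$$E_2=\bigcup_{R,\,i\ne j}\ \bigcap_{0<\varepsilon<1}\ \bigcap_{N\ge1}\ \bigcup_{k\ge N}B_{R,i,j}(2^{-k},2^{-\varepsilon k}).$$
Given $d>n-2$, choose $\varepsilon$ with $d(1-\varepsilon)>n-2+3n\varepsilon$. Then
$$\sum_k2^{3n\varepsilon k}\,2^{(n-2)k}\,2^{-d(1-\varepsilon)k}<\infty.$$
By Lemma 5.1, each of the countably many sets in the outer union is $\mathcal H^d$-null. Hence $\dim E_2\le n-2$.

Let $q\notin E_2$ with $S(q)\ne\varnothing$, and let $x^*$ be an accumulation point of the trajectory. Take $u\in S(q)$ with $u\ne x^*$, and put $I=\{l: u_l\ne x_l^*\}$. We claim that
$$\max_{l\in I}x_l^*<\max_{l\in I}u_l. \tag{15}$$

Suppose not, and let $i\in I$ attain the maximum on the left. Then $x_i^*\ge u_l$ for all $l\in I$, and $x_i^*>u_i\ge0$. Choose an integer $R>\max\{\|u\|_\infty,\|q\|_\infty\}$ with $x_i^*-u_i\ge1/R$. By the proof of (a), for small $\theta$ we have $x=x(\theta)<Re$, and (14) holds with $z=\tilde x=x$. Along a sequence $\theta\to0$ with $x\to x^*$, (4) therefore gives
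$$x_i-u_i\le C\exp(-mx_i)+(1+\tau)\sum_{l\ne i}[u_l-x_l]_+\exp\bigl(m(x_l-x_i)\bigr). \tag{16}$$

The left side has a positive limit, while $C\exp(-mx_i)\to0$. Consider a term of the sum with $l\in I$. If $u_l<x_l^*$, it eventually vanishes. If $u_l>x_l^*$, then $x_l^*<u_l\le x_i^*$, so it tends to zero. After passing to a subsequence, there are thus an index $j\notin I$ and a constant $c>0$ such that
$$u_j-x_j\ge c\exp(-mR). \tag{17}$$

By (7), $x$ is an $s$-solution for $q$ with
$$s=t\max\{e^Ta,\ \|b\|_\infty+\exp(mR)\}.$$
Let $k$ be the integer with $2^{-k-1}<s\le2^{-k}$. By (3), $\log s/\log\theta\to1$, so $k\to\infty$ and $m/k\to0$. For every $\varepsilon\in(0,1)$, the right side of (17) is therefore eventually at least $2^{-\varepsilon k}$. The triple $(u,x^*,x)$ then shows that $q\in B_{R,i,j}(2^{-k},2^{-\varepsilon k})$ for infinitely many $k$. This contradicts $q\notin E_2$ and proves (15).

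Put $\kappa=\max_{l\in I}u_l$. By (15), each value larger than $\kappa$ occurs equally often among the components of $x^*$ and of $u$, whereas $\kappa$ occurs more often in $u$. Hence $x^*$ is the lexicographic minimax solution. The bounded trajectory has only this accumulation point, and so it converges. $\square$

## 6. Examples and optimality of the exceptional sets.

Each mapping in this section is constructed in the plane and extended to $R^n$ by $f_i(x)=x_i$ for $i\ge3$. The extension preserves the $P_0$ and $P_*(\tau)$ properties, and the first two equations of (6) decouple from the others. An exceptional set in the plane is thereby multiplied by $R^{n-2}$. We fix an arbitrary $\tau>0$.

**LEMMA 6.1.** *Let $\lambda>0$ and $\sigma(x)=x_1+\lambda x_2+c$. If all difference quotients of $K:R\to R$ lie in $[\lambda,\lambda(1+\tau)]$, then $F=(\sigma,K(\sigma))$ is Lipschitz and $P_*(\tau)$ on $R^2$.*

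PROOF. The increments between two points satisfy $\Delta K=\lambda\beta\Delta\sigma$ for some $\beta\in[1,1+\tau]$. With $w=(\beta,1)$ we get $w^T(\Delta x\circ\Delta F)=\beta(\Delta\sigma)^2\ge0$. $\square$

**EXAMPLE 6.1.** *In Theorem 4.1, the trajectory can be unbounded on a set of solvable problems of dimension $n$.*

Let $\kappa:R\to R$ be a continuous function whose graph over $(0,1)$ has dimension two (Wingren 1995). The mapping $f(x)=(\kappa(x_2),x_2)$ is a $P_0$-function. For $z\in(0,1)$ and $q=(-\kappa(z),-z)$, the point $(0,z)$ is a solution. If $\theta/\phi(\theta)\to0$, then (7) gives
$$z-x_2=\phi(\theta)(z+o(1)),\qquad \kappa(z)-\kappa(x_2)\le\phi(\theta)x_1+tb_1.$$
By continuity, $x_2(\theta)$ sweeps out a left neighborhood of $z$. If the trajectory is bounded, then for some integer $k$ the point $z$ lies in
$$Z_k=\{z\in(0,1):\kappa(z)-\kappa(z-\delta)\le k\delta\text{ for }0<\delta<1/k\}.$$
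On each part of $Z_k$ of diameter less than $1/k$, the function $\kappa(z)-kz$ is nonincreasing. The graph of $\kappa$ over $\bigcup_kZ_k$ therefore has dimension at most one, and the rest of the graph has dimension two.

**EXAMPLE 6.2.** *In Theorem 4.2, convergence can fail on a set of dimension $n-1$, even for Lipschitz $f$.*

Let $Z\subset(0,1)$ be a null set of dimension one. We use the classical construction of a Lipschitz function that is nondifferentiable on a given null set (cf. Zahorski 1946). Put $O_1=(0,1)$. Given an open set $O_k\supseteq Z$, define $\omega(s)=1/(s-c)$ on each of its components $(c,c')$. Choose an open set $O_{k+1}$ with
$$Z\subseteq O_{k+1}\subseteq O_k,\qquad \int_{O_{k+1}}\omega(s)\,ds\le2^{-k}.$$
Let $z\in Z$, and let $c_k$ be the left endpoint of its component in $O_k$. Writing $|\cdot|$ for Lebesgue measure, we have $c_k\to z$ and $|O_{k+1}\cap(c_k,z)|\le2^{-k}(z-c_k)$. Define
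$$A=\bigcup_{k\text{ odd}}(O_k\setminus O_{k+1}),\qquad K(\sigma)=\sigma+\tau|A\cap(-\infty,\sigma)|.$$
The quotient $(K(z)-K(c_k))/(z-c_k)$ tends to $1+\tau$ along odd $k$ and to $1$ along even $k$. So $K$ has no left derivative at $z$.

Let $f=(\sigma,K(\sigma))$ with $\sigma=x_1+x_2$; it is $P_*(\tau)$ by Lemma 6.1. For $z>0$ and $q=(-z,-K(z))$, the solution set is the segment $\{x\ge0:x_1+x_2=z\}$, which has no least element. Along the trajectory of (1),
$$z-\sigma=g_1,\qquad K(z)-K(\sigma)=g_2,\qquad g_i=\phi x_i+tb_i-ta_i/x_i.$$
In particular, $g_2=\beta g_1$ for some $\beta\in[1,1+\tau]$.

Suppose that $\theta/\phi(\theta)\to0$ and $x(\theta)\to x^*$. Then $g_i/\phi\to x_i^*$ if $x_i^*>0$, and $\limsup g_i/\phi\le0$ if $x_i^*=0$. Since $x_1^*+x_2^*>0$, the relation $g_2=\beta g_1$ forces both components to be positive. Hence $\sigma$ tends continuously to $z$ from the left, and $K$ has the left derivative $x_2^*/x_1^*$ at $z$. Thus the trajectory fails to converge for every $z\in Z$. By Theorem 4.2, it converges for almost every $z>0$.

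**EXAMPLE 6.3.** *If $\theta/\phi(\theta)\not\to0$, convergence can fail on a half-hyperplane of solvable $P_*(\tau)$ problems.*

Choose $\theta_k\to0$ such that $\phi(\theta_k)/t_k$ has a finite limit and the intervals $[t_k/k,kt_k]$ are disjoint. Let $K$ be continuous with $K(0)=0$, with slope $1+\tau$ on the intervals with odd $k$ and slope $1$ elsewhere.

The mapping $f(x)=(K(x_2),-x_1)$ is $P_*(\tau)$. Indeed, if $\Delta K=\beta\Delta x_2$, then $w=(1,\beta)$ gives $w^T(\Delta x\circ\Delta f)=0$. For $q=(0,L)$ with $L>0$, we have $S(q)=[0,L]\times\{0\}$, and (7) reads
$$\frac{K(x_2)}t=\frac{a_1}{x_1}-\frac\phi t x_1-b_1,\qquad \frac{x_2}t=\frac{a_2}{L-x_1+\phi x_2+tb_2}.$$

Suppose that $x(\theta)\to(\xi,0)$. Along $\theta_k$, both expressions have limits in the extended real line. The first limit is infinite only if $\xi=0$, and the second only if $\xi=L$. The second limit is positive, and the ratio $K(x_2)/x_2$ lies in $[1,1+\tau]$. Both limits are therefore finite and positive, so the ratio converges along $\theta_k$. But a finite positive limit of $x_2/t_k$ makes the ratio tend to $1+\tau$ along odd $k$ and to $1$ along even $k$. This is a contradiction.

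Finally, we show that no other choice of separable homotopy lowers the dimension in Theorem 5.1(b).

**THEOREM 6.1.** *For every separable homotopy $g$ and every $\tau>0$, there is a Lipschitz mapping $f$ that is $P_*(\tau)$ on $R^n$ and has the following property. For every $q$ with $q_1=q_2=0$, the problem $\mathrm{CP}(f+q)$ is solvable and the trajectory of (6) does not converge.*

PROOF. It suffices to treat $n=2$ and $q=0$. Take $\theta_k\to0$; we pass to subsequences without changing notation.

We may assume that the zero of $g_i(\cdot,\theta_k)$ converges in $[0,\infty]$ for $i=1,2$. Choose intervals $[c_i-r,c_i+r]\subset(0,\infty)$ that avoid these limits. For large $k$, the function $g_i(\cdot,\theta_k)$ has a fixed sign $\omega_i\in\{-1,1\}$ on the $i$th interval. The functions
$$G_i^k(\xi_i)=\omega_ig_i(c_i+\omega_i\xi_i,\theta_k),\qquad |\xi_i|\le r,$$
are positive and increasing, and they tend uniformly to zero.

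We will construct a Lipschitz $P_*(\tau)$-function $F$ and points $\xi^k\in[-r,r]^2$ with two distinct accumulation points such that
$$F(\xi^k)=-G^k(\xi^k). \tag{18}$$
This proves the theorem. Indeed, $f(x)=\omega\circ F(\omega\circ(x-c))$ is also Lipschitz and $P_*(\tau)$. By uniqueness, $x(\theta_k)=c+\omega\circ\xi^k$, and the accumulation points are solutions by Theorem 3.1.

The ratio $\rho_k(\xi)=G_2^k(\xi_2)/G_1^k(\xi_1)$ decreases in $\xi_1$ and increases in $\xi_2$. By Helly's selection theorem, we may assume that $\rho_k(-s,s)\to\rho(s)$ for $|s|<r$, where $\rho$ is nondecreasing with values in $[0,\infty]$. There are two cases.

*Case 1: $0<\rho(s)<\infty$ for all $s$.* Let $s_0$ be a continuity point of $\rho$, and put $\lambda=\rho(s_0)/(1+\tau/2)$. By monotonicity, there is a small square $Q$ centered at $(-s_0,s_0)$ on which, for all large $k$,
$$\lambda(1+\tau/3)\le\rho_k\le\lambda(1+2\tau/3).$$
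Let $\sigma(\xi)=\xi_1+s_0+\lambda(\xi_2-s_0)$, and choose two distinct interior points of $Q$ at which $\sigma=0$. Let $P^k$ alternate between them, and set
$$\gamma_k=G_1^k(P_1^k),\qquad \xi^k=P^k-(0,\gamma_k/\lambda).$$
We select the subsequence inductively so that $\xi^k\in Q$ and $\gamma_{k+1}\le\gamma_k/2$. Then $\sigma(\xi^k)=-\gamma_k=-G_1^k(\xi_1^k)$.

Put $\hat\rho_k=\rho_k(\xi^k)$. Let $K$ interpolate linearly between the points $(-\gamma_k,-\hat\rho_k\gamma_k)$, with $K(0)=0$ and slope $\lambda$ outside $[-\gamma_1,0]$. The interpolating slopes are
$$\hat\rho_k+(\hat\rho_k-\hat\rho_{k+1})\frac{\gamma_{k+1}}{\gamma_k-\gamma_{k+1}}\in[\lambda,\lambda(1+\tau)].$$
By Lemma 6.1, $F=(\sigma,K(\sigma))$ is Lipschitz and $P_*(\tau)$, and it satisfies (18).

*Case 2: $\rho(s_0)\in\{0,\infty\}$ for some $s_0$.* By monotonicity, $\rho_k$ or $1/\rho_k$ tends uniformly to zero on a rectangle $Q$ with nonempty interior. After exchanging the coordinates if necessary, we may assume the former. Choose two distinct interior points $P',P''$ of $Q$ with the same first component, and let $P^k$ alternate between them. Set
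$$\varepsilon_k=\Bigl(\sup_Q\rho_k+\sup_QG_1^k\Bigr)^{1/2},\qquad \xi^k=P^k-(\varepsilon_k,0),\qquad \zeta^k=-G^k(\xi^k).$$
For $P\in\{P',P''\}$ and all large $k$,
$$(\xi^k-P)^T\zeta^k-\|\zeta^k\|^2\ge G_1^k\bigl(\varepsilon_k-2r\rho_k-G_1^k(1+\rho_k^2)\bigr)>0,$$
where $G_1^k$ and $\rho_k$ are evaluated at $\xi^k$.

Later pairs $(\xi^l,\zeta^l)$ come arbitrarily close to $(P',0)$ or $(P'',0)$. We can therefore select the subsequence inductively, keeping the alternation, so that
$$(\xi^k-\xi^l)^T(\zeta^k-\zeta^l)\ge\|\zeta^k-\zeta^l\|^2\qquad\text{for all }k,l.$$
This says that $\xi^k\mapsto\xi^k-2\zeta^k$ is nonexpansive. As in Minty (1962), extend it by Kirszbraun's theorem to a nonexpansive mapping $N$ of $R^2$. Then $F(\xi)=(\xi-N(\xi))/2$ is Lipschitz and monotone, and it satisfies (18). $\square$

For (2), choosing $c_1>c_2+2r$ leads to Case 2. Thus the new trajectory may fail to converge at an exceptional $q$ even when $f$ is monotone. For monotone problems, (1) with $\theta/\phi(\theta)\to0$ retains the advantage of converging for every solvable problem.

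## 7. Conclusions.

For continuous $P_0$-functions, solvability implies convergence of the entire Zhao–Li trajectory for Lebesgue almost every $q$. For continuous $P_*$-functions and $\theta/\phi(\theta)\to0$, the least element assumption can be removed outside an $\mathcal H^{n-1}$-null set. An exponential regularization term reduces the exceptional set to dimension at most $n-2$, needs the $P_*$ property only on bounded sets, and selects the lexicographic minimax solution. This dimension is optimal among separable homotopies fixed in advance. The proofs give no rate of convergence, and we have not studied the cost of following the new trajectory numerically.
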